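# SHARP DIMENSION BOUNDS FOR MAX AND MIN SCALARIZATIONS OF STRONGLY CONVEX MULTIVALUED PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hung solves upper and lower Pareto quasivariational inclusion problems through two families of scalar problems, $(A_\xi)$ and $(B_\xi)$. We ask how large a set their solutions cover as the weight $\xi$ varies. We treat continuous, strongly cone-convex multivalued objectives with compact values in $\mathbb R^m$, $m\ge2$, that depend only on the decision variable, on a fixed convex body $D\subset\mathbb R^d$. The largest possible Hausdorff dimension is $\min\{d,m-1\}$ for $(B_\xi)$ and $\min\{d,2m-2\}$ for $(A_\xi)$. The solutions of $(A_\xi)$ can fill $D$ when $d\le 2m-3$, and they always form a Lebesgue null set when $d\ge 2m-2$.

**Key words:** Pareto quasivariational inclusion problems, linear scalarization, upper and lower $C$-convex multivalued mappings, biconvex functions, Hausdorff dimension.

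**2020 AMS Mathematics classification:** 49J53, 90C29, 26B25, 28A78

## 1 Introduction

Let $d\ge1$ and $m\ge2$ be integers, and put $k=m-1$. We fix a compact convex set $D\subset\mathbb R^d$ with nonempty interior and a closed convex pointed cone $C\ne\{0\}$ in $\mathbb R^m$. The strict dual cone

$$C'^+=\{\xi\in\mathbb R^m:\langle\xi,z\rangle>0\text{ for all }z\in C\setminus\{0\}\}$$

is nonempty and open. For $\Phi:D\to2^{\mathbb R^m}$ with nonempty compact values, write

$$a(x,\xi)=\max_{z\in\Phi(x)}\langle\xi,z\rangle,\qquad b(x,\xi)=\min_{z\in\Phi(x)}\langle\xi,z\rangle .$$

Each $\xi\in C'^+$ defines two problems.

$(A_\xi)$ Find $\bar x\in D$ with $a(\bar x,\xi)\le a(x,\xi)$ for all $x\in D$.

$(B_\xi)$ Find $\bar x\in D$ with $b(\bar x,\xi)\le b(x,\xi)$ for all $x\in D$.

These are the generalized quasivariational inequality problems of Hung [7] with constraints $P_1=P_2\equiv D$ and utility mapping $F(y,x,t)=\Phi(x)$. Hung develops the two families in parallel and uses them to produce Pareto solutions. We ask how much each family produces. Let $S_A$, respectively $S_B$, be the set of points that solve $(A_\xi)$, respectively $(B_\xi)$, for at least one $\xi\in C'^+$. Up to scaling there are $m-1$ parameters. *Can $S_A$ or $S_B$ have more than $m-1$ dimensions?*

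The question needs some restriction on the data. Every point is a solution if $\Phi$ is constant. The same happens for the state-dependent mapping $F(y,x,t)=\{|x-t|^2e\}$ with $e\in C$. We therefore keep the setting above and assume that $\Phi$ is continuous and strongly $C$-convex, in the lower sense for $(A_\xi)$ and in the upper sense for $(B_\xi)$. Each scalar problem then has exactly one solution.

For single-valued strongly convex $C^2$ objectives and $C=\mathbb R^m_+$, Hamada, Hayano, Ichiki, Kabata and Teramoto [5] proved that the solution is a $C^1$ function of the weight. Thus the dimension is at most $m-1$ in that case. For $C^1$ objectives, Hamada and Ichiki [6] obtained a Hölder estimate with exponent $1/2$. In the multivalued case, $(A_\xi)$ is the weighted sum method of minmax robust optimization [3]. Bokrantz and Fredriksson [2] showed by example that it can miss robust efficient points of convex problems. We know of no earlier determination of the size of $S_A$ or $S_B$ for multivalued data.

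The two families turn out to behave differently. Under the assumptions just stated, for every $D$ and $C$, we prove the following.

| | $(B_\xi)$ | $(A_\xi)$ |
|---|---|---|
| largest Hausdorff dimension of the set of solutions | $\min\{d,m-1\}$ | $\min\{d,2m-2\}$ |
| the solutions fill $D$ for some $\Phi$ when | $d\le m-1$ | $d\le 2m-3$ |
| the solutions form a null set for every $\Phi$ when | $d\ge m$ | $d\ge 2m-2$ |

For example, with two criteria the solutions of $(A_\xi)$ can trace a plane curve of Hausdorff dimension two, but never one of positive area. With three criteria they can fill a three-dimensional body.

The bound for $S_B$ is an application of Minty's parametrization of monotone sets [1, 9]. The dimension bound for $S_A$ follows from the Hölder argument of [6]. The main results are the construction in Theorem 4.4 and the null set assertion of Theorem 3.5 in the critical dimension $d=2m-2$. The construction uses nested boxes, as the classical space-filling maps do, and the standard device of gluing convex functions by maxima. Other irregularities of separately convex functions are studied in [8].

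## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. Closed Euclidean balls are denoted by $\mathbb B(x,r)$, Lebesgue measure by $\mathcal L^n$ and Hausdorff dimension by $\dim_H$.

Fix a unit vector $e\in C$. It suffices to consider weights in

$$\Lambda=\{\xi\in C'^+:\langle\xi,e\rangle=1\},$$

which is a relatively open convex subset of a $k$-dimensional affine plane. Choose $\xi^*\in\Lambda$ and a basis $e_1,\dots,e_k$ of $e^\perp$, consisting of vectors so short that

$$\xi(\eta):=\xi^*+\eta_1e_1+\dots+\eta_ke_k\in\Lambda\quad\text{for all }\eta\in[-1,1]^k.$$

**Definition 2.1.** Let $\Phi:D\to2^{\mathbb R^m}$.

(i) $\Phi$ is *admissible* if it has nonempty compact values and is continuous for the Hausdorff metric.

(ii) $\Phi$ is *lower $C$-convex* if, for all $x,x'\in D$ and $\alpha\in[0,1]$,

$$\Phi(\alpha x+(1-\alpha)x')\subseteq\alpha\Phi(x)+(1-\alpha)\Phi(x')-C.$$

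It is *upper $C$-convex* if, for the same $x,x',\alpha$,

$$\alpha\Phi(x)+(1-\alpha)\Phi(x')\subseteq\Phi(\alpha x+(1-\alpha)x')+C.$$

(iii) $\Phi$ is *strongly* lower (upper) $C$-convex, with modulus $\kappa>0$, if $x\mapsto\Phi(x)-\kappa|x|^2e$ is lower (upper) $C$-convex.

Part (ii) corresponds to [7, Definition 2.5(i)]. Translations and dilations of $\mathbb R^d$ preserve these classes, changing only the modulus. We may therefore move and rescale $D$ freely.

Let $\Phi$ be admissible and strongly lower $C$-convex, and let $\xi\in\Lambda$. Then $a(\cdot,\xi)-\kappa|\cdot|^2$ is continuous and convex. Hence $(A_\xi)$ has a unique solution $\gamma(\xi)$. With $v(\xi)=a(\gamma(\xi),\xi)$ we have

$$a(x,\xi)\ge v(\xi)+\kappa|x-\gamma(\xi)|^2\quad\text{for all }x\in D.\tag{2.1}$$

The same statements hold for $b$ and $(B_\xi)$ when $\Phi$ is strongly upper $C$-convex.

**Definition 2.2.** A function $h(x,\eta)$ on a product of two convex sets is *biconvex* if it is convex in $x$ for each $\eta$ and convex in $\eta$ for each $x$.

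Besides standard measure theory, we use three classical results.

**Theorem 2.3.** (Borsuk–Ulam) *Every continuous map from a $k$-dimensional sphere to $\mathbb R^k$ takes the same value at some pair of antipodal points.*

**Theorem 2.4.** (See [10]) *Let $U,V$ be nonempty compact convex subsets of normed spaces. If $\varphi:U\times V\to\mathbb R$ is continuous, convex in the first variable and concave in the second, then $\min_U\max_V\varphi=\max_V\min_U\varphi$.*

**Theorem 2.5.** (Mass distribution principle, see [4]) *Let $\mu$ be a finite Borel measure on $\mathbb R^d$. Suppose that $\mu(U)\le K(\operatorname{diam}U)^s$ for all Borel sets $U$ of sufficiently small diameter. Then every Borel set of positive $\mu$-measure has Hausdorff dimension at least $s$.*

## 3 Upper bounds for the solution sets

We begin with Minty's change of variables.

**Proposition 3.1.** *Let $S\subseteq D$ and $\kappa>0$. Suppose that to each $x\in S$ one can assign $\xi_x\in\Lambda$ and $z_x\in\mathbb R^m$ so that*

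$$\kappa|x-x'|^2\le\langle\xi_x-\xi_{x'},z_x-z_{x'}\rangle\quad\text{for all }x,x'\in S.$$

*Then $S$ is a Lipschitz image of a subset of $\mathbb R^k$.*

**Proof.** Let $u_x$ be the orthogonal projection of $\xi_x+z_x$ onto $e^\perp$. Since $\xi_x-\xi_{x'}\in e^\perp$,

$$|u_x-u_{x'}|^2\ge4\langle\xi_x-\xi_{x'},z_x-z_{x'}\rangle\ge4\kappa|x-x'|^2 .$$

So $u_x\mapsto x$ is well defined and Lipschitz. □

**Theorem 3.2.** *If $\Phi$ is admissible and strongly upper $C$-convex, then $S_B$ is a Lipschitz image of a subset of $\mathbb R^{m-1}$. In particular, $\dim_HS_B\le m-1$.*

**Proof.** For $x\in S_B$, choose $\xi\in\Lambda$ such that $x$ solves $(B_\xi)$, and choose $z\in\Phi(x)$ with $\langle\xi,z\rangle=b(x,\xi)$. Let $x',\xi',z'$ be another such triple. The analogue of (2.1) gives

$$\kappa|x-x'|^2\le b(x',\xi)-b(x,\xi)\le\langle\xi,z'-z\rangle .$$

Add the inequality obtained by exchanging the two triples, and apply Proposition 3.1 with $z_x=-z$. □

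**Example 3.3.** Assume that $0\in\operatorname{int}D$ and $D\subset(-1,1)^d$, and put $l=\min\{d,k\}$. Choose $z_1,\dots,z_k\in\mathbb R^m$ with $\langle\xi(\eta),z_j\rangle=\eta_j$ for all $\eta$, and let

$$\Phi(x)=\Big\{|x|^2e-2\sum_{j\le l}x_jz_j\Big\}.$$

This mapping is strongly $C$-convex in both senses. The point $(\eta_1,\dots,\eta_l,0,\dots,0)$ solves both problems with weight $\xi(\eta)$ whenever it lies in $D$. Hence the bound $\min\{d,k\}$ is attained, and $S_A=S_B=D$ if $d\le k$.

The same bound holds for $(A_\xi)$ when $\Phi$ comes from uniformly Lipschitz, uniformly strongly convex scenarios.

**Theorem 3.4.** *Let $\Phi$ be admissible with $\Phi(x)=\{f(x):f\in\mathcal F\}$. Suppose that there are $L,\kappa>0$ such that every $f\in\mathcal F$ is $L$-Lipschitz and strongly $C$-convex with modulus $\kappa$. Then $S_A$ is a Lipschitz image of a subset of $\mathbb R^{m-1}$.*

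**Proof.** The mapping $\Phi$ is strongly lower $C$-convex. Let $\mathcal G$ be the closed convex hull of $\mathcal F$ in the space of continuous maps $D\to\mathbb R^m$. It is compact by the Arzelà–Ascoli theorem, and its members satisfy the same two conditions. Moreover, $a(x,\xi)=\max_{f\in\mathcal G}\langle\xi,f(x)\rangle$.

Let $x=\gamma(\xi)$. Theorem 2.4 provides $f\in\mathcal G$ with $\min_D\langle\xi,f\rangle=v(\xi)$. Since $\langle\xi,f(x)\rangle\le v(\xi)$, this minimum is attained at $x$. For another such triple $x',\xi',f'$ we have $\langle\xi',f(x')\rangle\le v(\xi')$, and therefore

$$\kappa|x-x'|^2\le\langle\xi,f(x')\rangle-v(\xi)\le v(\xi')-v(\xi)+\langle\xi-\xi',f(x')\rangle .$$

Adding the symmetric inequality gives

$$2\kappa|x-x'|^2\le\langle\xi-\xi',f(x)-f'(x')\rangle+2L|\xi-\xi'|\,|x-x'|.$$

The last term is at most $\kappa|x-x'|^2+\kappa^{-1}L^2|\xi-\xi'|^2$. So Proposition 3.1 applies with $z_x=f(x)+\kappa^{-1}L^2\xi$. □

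For general lower $C$-convex mappings we have the following weaker bounds. Section 4 shows that they are optimal.

**Theorem 3.5.** *Let $\Phi$ be admissible and strongly lower $C$-convex. Then $\dim_HS_A\le2m-2$. If $d\ge2m-2$, then $\mathcal L^d(S_A)=0$.*

**Proof.** Identify $\Lambda$ isometrically with an open convex subset of $\mathbb R^k$. Let $L$ bound the norms of all points of $\Phi(D)$. The functions $a(x,\cdot)$ are convex and $L$-Lipschitz, and $v$ is $L$-Lipschitz. By (2.1),

$$\kappa|\gamma(\xi)-\gamma(\xi')|^2\le a(\gamma(\xi'),\xi)-v(\xi)\le2L|\xi-\xi'|.\tag{3.1}$$

Thus $S_A=\gamma(\Lambda)$ has dimension at most $2k$. This also settles the second assertion for $d>2k$.

Now let $d=2k$, and suppose that $\mathcal L^d(\gamma(\Lambda))>0$. By (3.1) there is a constant $K$ such that

$$\operatorname{diam}\gamma(Q\cap\Lambda)\le K\sqrt r\quad\text{for every cube $Q$ of side }r.\tag{3.2}$$

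In particular, $\gamma$ maps $\mathcal L^k$-null sets to $\mathcal L^d$-null sets.

*Step 1: boundedly many cubes cover most of a small ball.* By the theorems of Rademacher and Egorov, $\Lambda$ is the union of a null set and countably many compact sets at whose points $v$ is uniformly differentiable. One of these compact sets, say $Z$, satisfies $\mathcal L^d(\gamma(Z))>0$.

Let $\zeta:\gamma(Z)\to Z$ be a Borel right inverse of $\gamma$, for instance the lexicographically least preimage. Put $\mu(U)=\mathcal L^d(\zeta^{-1}(U))$. Since $\zeta^{-1}(U)\subseteq\gamma(U\cap Z)$, the nonzero measure $\mu$ is absolutely continuous with respect to $\mathcal L^k$. By Lebesgue's differentiation theorem, there are $\varepsilon>0$ and a Borel set $G\subseteq Z$ with $\mu(G)>0$ such that

$$\mu(Q)\ge\varepsilon r^k$$

for every half-open dyadic cube $Q$ of sufficiently small side $r$ that meets $G$.

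Let $x_0$ be a density point of $E=\zeta^{-1}(G)$, and put $r_n=2^{-n}$. Let $\mathcal Q_n$ consist of the dyadic cubes of side $r_n$ that meet $\zeta(E\cap\mathbb B(x_0,\sqrt{r_n}))$. For large $n$, the sets $\zeta^{-1}(Q)$, $Q\in\mathcal Q_n$, are disjoint and have measure at least $\varepsilon r_n^k$. By (3.2) they lie in $\mathbb B(x_0,(1+K)\sqrt{r_n})$. Since $d=2k$, the cardinality of $\mathcal Q_n$ is bounded.

*Step 2: a limit map whose image has interior.* Pass to a subsequence along which $\mathcal Q_n$ has exactly $J$ members. For large $n$ their closures $\xi_{n,j}+r_n[0,1]^k$ lie in $\Lambda$. The maps

$$\gamma_{n,j}(u)=\frac{\gamma(\xi_{n,j}+r_nu)-x_0}{\sqrt{r_n}},\qquad u\in[0,1]^k,$$

are uniformly bounded and equicontinuous. We may assume that they converge uniformly to maps $\Gamma_j$.

The images of $\gamma_{n,1},\dots,\gamma_{n,J}$ together cover $r_n^{-1/2}(E-x_0)\cap\mathbb B(0,1)$. Since $x_0$ is a density point, the compact images of $\Gamma_1,\dots,\Gamma_J$ cover $\mathbb B(0,1)$. One of them therefore contains a ball $\mathbb B(y,4s)$ with $s>0$. Fix that index $j$ and drop it from the notation.

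*Step 3: the fibres of $\Gamma$ over $\mathbb B(y,s)$ are convex.* Let $\ell_n$ be the affine function tangent to $v$ at a point of $Z$ in the chosen cube. For $x\in r_n^{-1/2}(D-x_0)$ and $u\in[0,1]^k$, put

$$a_n(x,u)=\frac{a(x_0+\sqrt{r_n}\,x,\ \xi_n+r_nu)-\ell_n(\xi_n+r_nu)}{r_n}.$$

This function is biconvex and $2L$-Lipschitz in $u$. Uniform differentiability and (2.1) give numbers $\varepsilon_n\to0$ such that

$$|a_n(\gamma_n(u),u)|\le\varepsilon_n,\qquad a_n(x,u)\ge\kappa|x-\gamma_n(u)|^2-\varepsilon_n.\tag{3.3}$$

It follows that $-\varepsilon_n\le a_n(x,u)\le\varepsilon_n+2L\sqrt k$ whenever $x\in\operatorname{co}\gamma_n([0,1]^k)$. For large $n$ this convex hull contains $\mathbb B(y,3s)$. Hence the convex functions $a_n(\cdot,u)$ have a common Lipschitz constant on $\mathbb B(y,2s)$.

Suppose that $\Gamma(u)=\Gamma(u')=x\in\mathbb B(y,s)$. The Lipschitz bound and (3.3) show that $a_n(x,u)\to0$ and $a_n(x,u')\to0$. For $u''\in[u,u']$, convexity gives $\limsup a_n(x,u'')\le0$. The second part of (3.3) then forces $\Gamma(u'')=x$.

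*Step 4: contradiction.* Since $d\ge k+1$, the ball $\mathbb B(y,s)$ contains a $k$-dimensional sphere $\Sigma$. Given $\delta>0$, choose a finite partition of unity $(\varphi_i)$ on $\Sigma$ subordinate to balls of radius $\delta$ centred at points $x_i\in\Sigma$. Choose $u_i\in\Gamma^{-1}(x_i)$. By Theorem 2.3, the map $\sum\varphi_iu_i$ takes a common value $u_\delta$ at two antipodal points $x_\delta,x'_\delta$.

Along a sequence $\delta\to0$, these converge to $u$ and to antipodal points $x,x'$. By compactness, the points $u_i$ with $\varphi_i(x_\delta)>0$ eventually lie in any prescribed neighbourhood of $\Gamma^{-1}(x)$. That fibre is compact and convex, so it contains $u$. In the same way $\Gamma(u)=x'$, which is impossible. □

## 4 Solution maps that raise dimension

Put $\Omega=[-1,1]^d\times[-1,1]^k$. We first reduce the construction of $\Phi$ to that of a biconvex function.

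**Proposition 4.1.** *Let $D\subset(-1,1)^d$. Let $h:\Omega\to\mathbb R$ be continuous, with $h(x,\eta)-\kappa|x|^2$ biconvex for some $\kappa>0$. Then there is a strongly lower $C$-convex mapping $\Phi$, with nonempty compact convex values and Lipschitz for the Hausdorff metric, such that*

$$a(x,\xi(\eta))=h(x,\eta)\quad\text{for }x\in D,\ \|\eta\|\le\tfrac12 .$$

**Proof.** Put $h^0=h-\kappa|x|^2$ and choose $K>\max|h^0|$. Write $\xi\in\mathbb R^m$ as $\xi_0\xi^*+\sum_{j=1}^k\bar\xi_je_j$. The function $p(\xi)=K(4\|\bar\xi\|-3\xi_0)$ is sublinear. Define

$$\sigma(x,\xi)=\begin{cases}\max\{p(\xi),\ \xi_0h^0(x,\bar\xi/\xi_0)\},&\text{if }\|\bar\xi\|<\xi_0,\\ p(\xi),&\text{otherwise.}\end{cases}$$

Near every nonzero point with $\|\bar\xi\|=\xi_0$ we have $\sigma(x,\cdot)=p$. The function $\xi_0h^0(x,\bar\xi/\xi_0)$ is convex in $\xi$, being a perspective function. So $\sigma(x,\cdot)$ is continuous, positively homogeneous and locally convex away from the origin. It is convex on segments that miss the origin and hence, by continuity and $m\ge2$, on all segments. Thus it is the support function of a nonempty compact convex set $\Psi(x)$.

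For each $\xi$, the function $\sigma(\cdot,\xi)$ is convex. Consequently

$$\Psi(\alpha x+(1-\alpha)x')\subseteq\alpha\Psi(x)+(1-\alpha)\Psi(x').$$

The functions $h^0(\cdot,\eta)$ are convex and uniformly bounded on $[-1,1]^d$, so they are uniformly Lipschitz on $D$. Hence $\Psi$ is Lipschitz on $D$. Finally, $p(\xi(\eta))\le-K$ for $\|\eta\|\le\frac12$. The mapping $\Phi(x)=\Psi(x)+\kappa|x|^2e$ therefore has all the required properties. □

A *box map* is a map $T(x,\eta)=(x^0+\Delta x,\ \eta^0+\tau\eta)$, where $\Delta$ is a positive diagonal matrix and $\tau>0$. Composition with a box map preserves biconvexity.

The next lemma produces a biconvex function with many small wells, into which the construction can be repeated. Their $x$-projections subdivide $k$ chosen coordinates by a factor of order $M$, and their depth is of order $1/M$. Cycling through the coordinates, $d$ steps reduce the width by about $M^{-k}$ and the depth by about $M^{-d}$. Strong convexity needs the depth to dominate the square of the width, which explains the threshold $d<2k$.

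**Lemma 4.2.** *Let $1\le k\le d$. There are an integer $q\ge8$ and numbers $M_0\ge1$ and $0<c\le1/(2q)$, depending only on $d$ and $k$, with the following property.*

*Put $\rho=1/q$ and $\Omega'=2\rho\,\Omega$. Let $I\subseteq\{1,\dots,d\}$ have $k$ elements, let $M\ge M_0$ be an integer, and let $1\le R\le M$. Put $\theta=c/M$, $N_i=M$ for $i\in I$, and $N_i=R$ for $i\notin I$. Then there are a smooth function $w$ on $\Omega$, a finite family $\mathcal T$ of box maps, and affine functions $\ell_T$ of $\eta$ alone, $T\in\mathcal T$, such that:*

(i) *$0<w<1$, and $w-\theta|x|^2$ is biconvex;*

(ii) *the boxes $T(\Omega)$ are pairwise disjoint and contained in $\Omega'$;*

(iii) *$w\ge\ell_T-\theta$ on $T(\Omega)$, $\ w\le\ell_T$ on $T(\Omega')$, and $w\ge\ell_T+\theta$ on $T(\partial\Omega)$;*

(iv) *$\mathcal T$ is indexed by the integer vectors $\nu$ with $0\le\nu_i<qM$ for $i\in I$ and $0\le\nu_i<q$ for $i\notin I$, and $T_\nu$ acts on $x$ by $x_i\mapsto(\rho^2\nu_i+\rho x_i)/N_i$.*

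**Proof.** We may take $I=\{1,\dots,k\}$. Let $N=\operatorname{diag}(N_1,\dots,N_d)$. For $t\in\mathbb R^k$ write $\bar t=(t,0)\in\mathbb R^d$.

*Constants.* Put $\psi(s)=\sqrt{1+|s|^2}-1$ on $\mathbb R^d$. This function is $1$-Lipschitz, has positive definite Hessian, and satisfies $0\le\psi(s)\le|s|^2/2$. Fix a smooth function $\beta\ge0$ of $p=(s,t)\in\mathbb R^d\times\mathbb R^k$, supported in $\{\|p\|<\frac12\}$, with $\beta(p)=|p|^2$ for $\|p\|\le\frac14$.

The Hessians of $\psi(s-\bar t)$ in $s$ and in $t$ are positive definite, and $\beta$ has compact support. So there is $\varepsilon\in(0,1]$ such that

$$\psi(s-\bar t)+\varepsilon\beta(s,t)\ \text{ is biconvex.}\tag{4.1}$$

Choose $q\ge8$ with $40(d+k)\rho^2\le\varepsilon$.

*A base function.* Call the elements $\chi$ of $\{0,\dots,q^2-1\}^d$ *colours*. Choose $\tau\in(0,1]$ and pairwise disjoint cubes $\eta_\chi+[-\tau,\tau]^k\subset[-2\rho,2\rho]^k$, one for each colour. Choose a smooth compactly supported map $\lambda:\mathbb R^k\to\mathbb R^d$ with

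$$\lambda(\eta_\chi+\tau t)=\big(t,\ \rho^2\chi_{k+1}/R,\dots,\rho^2\chi_d/R\big)\quad\text{for }\|t\|\le1 .$$

We obtain $\lambda$ from a fixed map for $R=1$ by dividing the last $d-k$ components by $R$. Its $C^2$ norm is then bounded independently of $M$ and $R$.

The function $g(y)=M^{-1}(\psi(Ny)+|y|^2)$ is convex, and

$$0\le g(y)\le|y|+|y|^2,\qquad|\nabla g(y)|\le1+2|y|.$$

The Hessian of $g(x-\lambda(\eta))$ in $\eta$ is a positive semidefinite matrix minus $\sum_i\partial_ig\,\nabla^2\lambda_i$. Hence there is $K\ge1$, independent of $M$ and $R$, such that

$$u_0(x,\eta)=g(x-\lambda(\eta))+K|\eta|^2$$

is convex in $\eta$ on $\Omega$. Also $u_0-|x|^2/M$ is convex in $x$. Put $M_0=K$.

*The wells.* For $\nu$ as in (iv), let $\chi$ be its residue modulo $q^2$. Define

$$x^\nu=\rho^2N^{-1}\nu\in[0,\rho)^d,\qquad\eta^\nu=\eta_\chi+\tau(x^\nu_1,\dots,x^\nu_k),$$

$$L_\nu(s,t)=\big(x^\nu+N^{-1}s,\ \eta^\nu+\tau t/M\big),\qquad V_\nu=L_\nu\big(\{\|p\|<\tfrac12\}\big).$$

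Then $V_\nu\subset\Omega$, and its $\eta$-projection lies in the cube of colour $\chi$.

The sets $V_\nu$ are pairwise disjoint. This is clear for different colours. Distinct vectors $\nu,\nu'$ of the same colour agree in their last $d-k$ entries, so $|\nu_j-\nu'_j|\ge q^2$ for some $j\le k$. Then $|\eta^\nu_j-\eta_j^{\nu'}|\ge\tau/M$, and the $\eta$-projections are disjoint.

Put

$$u=u_0+\frac\varepsilon M\sum_\nu\beta\circ L_\nu^{-1}.$$

On $V_\nu$ the map $\lambda$ is affine, and $N(x-\lambda(\eta))=s-\bar t$ for $(x,\eta)=L_\nu(s,t)$. Let $\ell^0_\nu$ be the affine function $K|\eta|^2-K|\eta-\eta^\nu|^2$. For $\|p\|<\frac12$ we obtain

$$M(u-\ell_\nu^0)(L_\nu p)=\psi(s-\bar t)+\varepsilon\beta(s,t)+|N^{-1}(s-\bar t)|^2+\frac{K\tau^2}{M}|t|^2.\tag{4.2}$$

The third term equals $|x-\lambda(\eta)|^2$. By (4.1), $u-|x|^2/M$ is therefore biconvex on each $V_\nu$. Off the supports of the added terms, $u=u_0$. Thus the two Hessian conditions hold everywhere, and $u-|x|^2/M$ is biconvex on $\Omega$.

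For $\|p\|\le\frac14$, the right side of (4.2) lies between $\varepsilon|p|^2$ and $5|p|^2$. Define $T_\nu(p)=L_\nu(\rho p)$. Then (ii) and (iv) hold, and

- $M(u-\ell^0_\nu)\ge0$ on $T_\nu(\Omega)$;
- $M(u-\ell^0_\nu)\le20(d+k)\rho^4\le\varepsilon\rho^2/2$ on $T_\nu(\Omega')$;
- $M(u-\ell^0_\nu)\ge\varepsilon\rho^2$ on $T_\nu(\partial\Omega)$.

Finally, $0\le u\le K_1$ on $\Omega$ for some $K_1$ independent of $M$ and $R$. Properties (i) and (iii) follow on setting

$$c=\frac{\varepsilon\rho^2}{2(K_1+2)},\qquad w=\frac{u+1}{K_1+2},\qquad\ell_{T_\nu}=\frac{\ell^0_\nu+1}{K_1+2}+\theta.\qquad\square$$

Now apply Lemma 4.2 to a sequence of parameters $(I_n,M_n,R_n)$, $n\ge1$. This gives $w_n$, $\mathcal T_n$, $\theta_n$ and $N_{n,i}$. Put

$$H_n=\prod_{l=1}^n\theta_l,\qquad\delta_{n,i}=\prod_{l=1}^n\frac{\rho}{N_{l,i}},$$

with empty products equal to $1$. Let $E\subseteq[0,\rho]^d$ be the compact set of all points with coordinates

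$$x_i=\rho\sum_{n\ge1}\nu_{n,i}\,\delta_{n,i},\tag{4.3}$$

where each $\nu_n$ ranges over the index set of $\mathcal T_n$.

**Proposition 4.3.** *Assume that*

$$\kappa:=\inf_{n\ge0}\frac{H_{n+1}}{\max_i\delta_{n,i}^2}>0.\tag{4.4}$$

*Then there is a continuous function $h$ on $\Omega$ such that $h-\kappa|x|^2$ is biconvex and every $\bar x\in E$ minimizes $h(\cdot,\bar\eta)$ on $[-1,1]^d$ for some $\bar\eta$ with $\|\bar\eta\|\le\frac12$.*

**Proof.** For a word $\omega=(T_1,\dots,T_n)$ with $T_l\in\mathcal T_l$, put $T_\omega=T_1\circ\dots\circ T_n$ and $\Omega_\omega=T_\omega(\Omega)$. Boxes of the same generation are pairwise disjoint, and $\Omega_{\omega T}\subseteq T_\omega(\Omega')$ for $T\in\mathcal T_{n+1}$. Define affine functions of $\eta$ by

$$\ell_\emptyset=0,\qquad\ell_{\omega T}=\ell_\omega+H_n\,\ell_T\circ T_\omega^{-1}.$$

On $\Omega_\omega$ put

$$g_\omega=\ell_\omega+H_n\,w_{n+1}\circ T_\omega^{-1}.$$

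By Lemma 4.2(i) and (4.4), $g_\omega-\kappa|x|^2$ is biconvex. On $\Omega_{\omega T}$ we have

$$g_{\omega T}-g_\omega=H_n\big(\ell_T+\theta_{n+1}w_{n+2}\circ T^{-1}-w_{n+1}\big)\circ T_\omega^{-1}.$$

By Lemma 4.2(i) and (iii), this difference is positive on $T_{\omega T}(\Omega')$, negative on $\partial\Omega_{\omega T}$, and at most $2H_{n+1}$ throughout.

Let $h_0=w_1$. Obtain $h_{n+1}$ from $h_n$ by replacing it with $\max\{h_n,g_{\omega T}\}$ on each box $\Omega_{\omega T}$ of generation $n+1$. By induction,

$$h_n=g_\omega\ \text{ on }T_\omega(\Omega')\text{ for every word $\omega$ of length }n.$$

In particular, $h_{n+1}=h_n$ near the boundaries of the boxes on which the replacement is made. Convexity is a local property and is preserved by maxima. So every $h_n$ is continuous, and $h_n-\kappa|x|^2$ is biconvex.

Since $0\le h_{n+1}-h_n\le2H_{n+1}$ and $\theta_n\le\frac12$, the sequence converges uniformly to a function $h$ with the same two properties. For $\omega$ of length $n$,

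$$h\ge\ell_\omega\ \text{ on }\Omega_\omega,\qquad h\le\ell_\omega+3H_n\ \text{ on }T_\omega(\Omega').\tag{4.5}$$

Let $\bar x\in E$. Its digits in (4.3) define an infinite word. The corresponding nested boxes shrink to a point $(\bar x,\bar\eta)$ with $\|\bar\eta\|\le2\rho$. This point lies in $T_\omega(\Omega')$ for every initial segment $\omega$ of the word.

Take $x\in[-1,1]^d$ and put $t_n=\frac14\prod_{l\le n}(\rho/M_l)$, so that $4t_n\le\delta_{n,i}$ for all $i$. Since $2\rho+\frac12\le1$, the point $(\bar x+t_n(x-\bar x),\bar\eta)$ lies in $\Omega_\omega$ when $\omega$ is the initial segment of length $n$. Convexity and (4.5) give

$$h(x,\bar\eta)-h(\bar x,\bar\eta)\ \ge\ \frac{h(\bar x+t_n(x-\bar x),\bar\eta)-h(\bar x,\bar\eta)}{t_n}\ \ge\ -\frac{3H_n}{t_n}=-12\Big(\frac c\rho\Big)^n .$$

The right side tends to $0$, because $c\le\rho/2$. □

**Theorem 4.4.** *For every $D$ and $C$ there is a strongly lower $C$-convex mapping $\Phi$, with nonempty compact convex values and Lipschitz for the Hausdorff metric, such that:*

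(i) *$S_A=D$, if $d\le2m-3$;*

(ii) *$\dim_HS_A=2m-2$, if $d\ge2m-2$.*

**Proof.** (i) Example 3.3 covers $d\le k$, so let $k<d\le2k-1$. Take $R_n=1$ and $M_n=M$, where $M\ge\max\{M_0,c^{-d}\}$ is a fixed integer. Let $I_n$ consist of the residues modulo $d$ of $(n-1)k+1,\dots,nk$.

Each index belongs to at least $\lfloor nk/d\rfloor$ of the sets $I_1,\dots,I_n$. Hence $\delta_{n,i}\le M^{1-nk/d}$, and

$$\frac{H_{n+1}}{\max_i\delta_{n,i}^2}\ \ge\ \frac c{M^3}\big(cM^{2k/d-1}\big)^n\ \ge\ \frac c{M^3}\big(cM^{1/d}\big)^n\ \ge\ \frac c{M^3}.$$

So (4.4) holds. Here $\nu_{n,i}$ takes all the values $0,\dots,qN_{n,i}-1$, and the sum in (4.3) is a general mixed-radix expansion of a number in $[0,1]$. Thus $E=[0,\rho]^d$. Rescale so that $D\subseteq E$, and apply Propositions 4.3 and 4.1.

(ii) First let $d=2k$. Fix integers $R\ge1/c$ and $M^*\ge\max\{M_0,R\}$. Put $R_n=R$ and $M_{2j-1}=M_{2j}=M^*+j$. Let $I_n$ alternate between the first $k$ and the last $k$ indices. Then $\delta_{2j,i}$ is independent of $i$ and equals

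$$\Delta_j=\prod_{l=1}^j\frac{1}{q^2R(M^*+l)}.$$

For $n\in\{2j,2j+1\}$ we get

$$\frac{H_{n+1}}{\max_i\delta_{n,i}^2}\ \ge\ \frac{H_{2j+2}}{\Delta_j^2}=\frac{c^2(cRq^2)^{2j}}{(M^*+j+1)^2}.$$

Since $cR\ge1$, condition (4.4) holds.

Choose the digits in (4.3) independently and uniformly, and let $\mu$ be the distribution of the resulting point of $E$. The first $2j$ digit vectors place this point in a cube of side $\rho\Delta_j$. These cubes are products of intervals with disjoint interiors, and each choice of the first $2j$ digit vectors has probability $(R^j\Delta_j)^d$.

A Borel set $U$ of diameter $r\in[\rho\Delta_j,\rho\Delta_{j-1})$ meets at most $(3r/(\rho\Delta_j))^d$ of these cubes. Therefore

$$\mu(U)\le(3qR^jr)^d .$$

As $r\le1/(j-1)!$, for every $s\in(0,d)$ this is at most $K_sr^{d-s}$, with $K_s$ independent of $j$. Every neighbourhood of $0$ has positive $\mu$-measure. By Theorem 2.5, its intersection with $E$ has Hausdorff dimension $2k$.

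For general $d\ge2k$, write $x=(x',x'')\in\mathbb R^{2k}\times\mathbb R^{d-2k}$. Replace the function $h$ just obtained by $h(x',\eta)+|x''|^2$. Arrange that $0\in\operatorname{int}D$ and $D\subset(-1,1)^d$. Proposition 4.1 gives $\Phi$ with $S_A\supseteq D\cap(E\times\{0\})$. Hence $\dim_HS_A\ge2k$, and Theorem 3.5 gives equality. □

**Remark 4.5.** Part (ii) shows that the Hölder exponent $1/2$ in (3.1) cannot be improved, even locally. A locally Hölder map of exponent $\alpha>1/2$ on $\Lambda$ has an image of dimension at most $k/\alpha<2k$. Also, when $d\ge m$, the mappings in Theorem 4.4 admit no scenario representation of the kind assumed in Theorem 3.4.

## 5 Pareto quasivariational inclusion problems

In our setting the two Pareto problems of [7, Section 5] read as follows.

(UPQVIP) Find $\bar x\in D$ with $\Phi(x)\not\subseteq\Phi(\bar x)-C\setminus\{0\}$ for all $x\in D$.

(LPQVIP) Find $\bar x\in D$ with $\Phi(\bar x)\not\subseteq\Phi(x)+C\setminus\{0\}$ for all $x\in D$.

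Denote their solution sets by $S_U$ and $S_L$. Since the values of $\Phi$ are compact, for every $\xi\in C'^+$ we have

$$\begin{aligned}\Phi(x)\subseteq\Phi(\bar x)-C\setminus\{0\}&\ \Longrightarrow\ a(x,\xi)<a(\bar x,\xi),\\ \Phi(\bar x)\subseteq\Phi(x)+C\setminus\{0\}&\ \Longrightarrow\ b(x,\xi)<b(\bar x,\xi).\end{aligned}\tag{5.1}$$

This gives Hung's inclusions $S_A\subseteq S_U$ and $S_B\subseteq S_L$ [7, Corollaries 5.1 and 5.2]. We can now say exactly when equality is possible for a Pareto set of positive volume.

**Corollary 5.1.** (i) *There is an admissible strongly lower $C$-convex mapping with $S_A=S_U$ and $\mathcal L^d(S_U)>0$ if and only if $d\le2m-3$. For larger $d$ and every admissible strongly lower $C$-convex mapping, almost every solution of (UPQVIP) solves none of the problems $(A_\xi)$.*

(ii) *There is an admissible strongly upper $C$-convex mapping with $S_B=S_L$ and $\mathcal L^d(S_L)>0$ if and only if $d\le m-1$. For larger $d$ and every admissible strongly upper $C$-convex mapping, almost every solution of (LPQVIP) solves none of the problems $(B_\xi)$.*

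**Proof.** If $S_A=D$, then $S_U=D$. So (i) follows from Theorems 4.4(i) and 3.5. Likewise, (ii) follows from Example 3.3 and Theorem 3.2. □

Pareto sets of positive volume occur for all $d\ge1$ and $m\ge2$, so the statements about almost every solution are not vacuous.

**Example 5.2.** Let $v_0,\dots,v_d$ be the vertices of a simplex containing $D$, and let $\xi_0,\dots,\xi_d$ be distinct points of $\Lambda$. Choose an odd map $\lambda:\mathbb R^m\to\mathbb R^d$, positively homogeneous of degree one and smooth away from the origin, with $\lambda(\xi_i)=-2v_i$. Put

$$\sigma(x,\xi)=K|\xi|+\langle x,\lambda(\xi)\rangle .$$

On the unit sphere, the $\xi$-Hessians of both terms annihilate $\xi$, and that of $|\xi|$ is the identity on $\xi^\perp$. For large $K$, the function $\sigma(x,\cdot)$ is therefore the support function of a compact convex set $\Psi(x)$, for every $x\in D$. Since $\sigma$ is affine in $x$, the admissible mapping $\Phi(x)=\Psi(x)+|x|^2e$ is strongly $C$-convex in both senses.

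Each of $a(x,\xi_i)$ and $b(x,\xi_i)$ differs from $|x-v_i|^2$ by a constant. A point $\bar x=\sum\alpha_iv_i\in D$, with $\alpha_i\ge0$ and $\sum\alpha_i=1$, thus minimizes both $\sum\alpha_ia(\cdot,\xi_i)$ and $\sum\alpha_ib(\cdot,\xi_i)$. By (5.1), $S_U=S_L=D$.
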